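\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{fullpage}

\newcommand{\POL}{\mathsf{POL}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\epsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}
\title{\Large A Short Proof of Asymptotic Power Optimality\\ under Monotone Delay-Workload Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many cyber-physical systems, a slow iteration leaves more work for the next one. An, Yang, and Ha gave a power management policy for such systems and proved it asymptotically optimal. Their theorem assumes that power is a continuous, convex, nondecreasing function of speed, that workload is a nondecreasing function of the previous delay and is bounded away from zero, and that the deadline can be met indefinitely.

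In this paper, we give a short proof of their theorem, for the same policies and under the same assumptions. The proof reads off the set of reachable delays from a single trace, the one run at full speed, and it covers continuous and discontinuous workload functions in one analysis. We also show that, when the target speed is below full speed, a one-line speed schedule comes within $O(1/n)$ of the optimal average power over $n$ iterations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The physical world does not wait for a computation to finish. An object tracker that spends longer on one frame, for instance, has a larger region to search in the next. Slowing the processor of such a \emph{cyber-physical system} (CPS) saves power now and creates work later.

An, Yang, and Ha~\cite{AYH} model this by a nondecreasing function $W$: an iteration of delay $t$ is followed by one of workload $W(t)$. Holding the delay at $t$ then takes speed $W(t)/t$. Their policy steers the system toward the reachable delays at which this ratio is lowest. Their main theorem states that, for convex power consumption and a deadline that can be met indefinitely, this policy asymptotically matches the best trace designed with knowledge of the time horizon.

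They prove the theorem first for continuous $W$ and then in general~\cite[Theorems~1 and~3]{AYH}, using thirteen auxiliary statements in all. Much of the effort goes into showing that the policy can be carried out. This takes a contraction estimate in the continuous case. In the general case it takes a four-case characterization of reachability, a truncation argument on traces, and a calculus bound on the speeds.

In this paper, we
\begin{itemize}
\item express the reachable delays in closed form through the full-speed trace, which removes the contraction estimate, the four cases, and the truncation argument;
\item reduce the validity of the speeds, and the lower bound on the average speed, to one line each;
\item deduce both forms of the theorem together;
\item and give a simpler policy with an $O(1/n)$ error bound when the target speed is below full speed.
\end{itemize}

Section~\ref{sec:model} states the model, the policies, and the theorem. Section~\ref{sec:proof} contains the entire proof, which uses nothing beyond Jensen's inequality and elementary facts about real sequences. Section~\ref{sec:open} presents the simpler policy and is not needed for the main theorem.

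\subsection{Related Work}

The model, the policies, and Theorem~\ref{thm:main} are due to An, Yang, and Ha~\cite{AYH}, following a preliminary paper by Yang and Ha~\cite{YH}. We know of no other proof of the theorem. We keep three of their ideas: bounding average power through average speed, extracting target delays by the Bolzano--Weierstrass theorem, and comparing a trace with the full-speed trace. They use this comparison only after characterizing reachability~\cite[Observation~3, Corollary~1, Lemma~3]{AYH}. Our main saving comes from starting with it.

The underlying principles are familiar elsewhere. Convexity arguments in speed scaling go back to Yao, Demers, and Shenker~\cite{YDS}. Bounding all trajectories by the one driven by an extreme input is standard for monotone control systems; see Angeli and Sontag~\cite{AS}. Sadraddini and Belta~\cite{SB} keep monotone systems safe with control sequences that use no feedback, and the policy of Section~\ref{sec:open} is in that spirit. We do not rely on any result from these works.

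\section{Problem Formulation}
\label{sec:model}

This section recalls the definitions of~\cite{AYH} and states the theorem to be proved.

\subsection{Model}

A system consists of a real-time constraint $T$, a baseline workload $b>0$, an initial workload $w_1\in[b,T]$, a nondecreasing delay-workload relation $W:(0,T]\to[b,\infty)$, and a nondecreasing, convex, continuous power function $P:[0,1]\to\mathbb{R}_+$. We adopt the convention
\[
W(t):=\infty\qquad\text{for }T<t\le\infty,
\]
under which $W$ remains nondecreasing.

\begin{defn}[Execution trace]
A \emph{trace} is a finite or infinite sequence of positive speeds $s_1,s_2,\ldots$. Its delays and workloads are given by $t_i:=w_i/s_i$ and $w_{i+1}:=W(t_i)$. It is \emph{feasible} if $s_i\le1$ and $t_i\le T$ for all $i$, or equivalently if $w_i\le t_i\le T$ for all $i$. The system is \emph{sustainable} if it has feasible traces of every finite length.
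\end{defn}

All delays of a feasible trace lie in $[b,T]$. The \emph{average power} of its first $n$ iterations is
\[
\frac{\sum_{i=1}^n t_iP(s_i)}{\sum_{i=1}^n t_i}.
\]
We write $\OPT(n)$ for the infimum of this quantity over feasible traces of length $n$, and $\POL(n)$ for its value under the policy being considered.

\subsection{Policies}

To \emph{follow} a sequence of delays $\tau_0,\tau_1,\ldots$ means to run at speed $1$ until the first iteration $\eta$ with $w_\eta\le\tau_0$, and from that iteration on to choose the speeds so that $t_{\eta+j}=\tau_j$ for all $j\ge0$.

\begin{defn}[Continuous policy]
For continuous $W$, let
\[
t_{\min}:=\max\{t\in(0,w_1]\mid W(t)\ge t\},
\qquad
\hat s_c:=\min_{t_{\min}\le t\le T}\frac{W(t)}{t},
\]
and let $\tau$ be the largest point attaining this minimum. (These exist by compactness, since $W(b)\ge b$.) The \emph{continuous policy} follows $\tau,\tau,\ldots$.
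\end{defn}

For general $W$, call a half-line $[a,\infty]$ or $(a,\infty]$ with $a>0$ a \emph{trap} if it contains $w_1$ and $W$ maps it into itself. Let $R$ be the set of all $t\in(0,T]$ that lie in every trap.\footnote{This is the definition in~\cite{AYH}, reworded. There, $R$ is the intersection of the intervals $[a,T]$ for which $0<a\le w_1$ and $W\ge a$ on $[a,T]$, and the intervals $(a,T]$ for which $0<a<w_1$ and $W>a$ on $(a,T]$. These intervals are exactly the traps cut off at $T$.} The \emph{target speed} is
\[
\hat s:=\inf_{t\in R}\frac{W(t)}{t}\ \ge\ \frac bT\ >\ 0.
\]

\begin{defn}[General policy]
If $\hat s=1$, the \emph{general policy} always runs at speed $1$. If $\hat s<1$, let $\eps:=(1-\hat s)/3$. The policy then follows any \emph{target delay sequence}, meaning a sequence $(\tau_j)$ in $R$ that converges to some $\hat\tau$, has $W(\tau_j)/\tau_j\to\hat s$, and satisfies
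\begin{equation}\label{e:target}
\frac{W(\tau_j)}{\tau_j}<\hat s+\eps
\quad\text{and}\quad
|\tau_j-\hat\tau|<\eps b
\qquad\text{for all }j.
\end{equation}
\end{defn}

\subsection{Asymptotic Optimality}

\begin{thm}[Asymptotic optimality; An, Yang, and Ha]
\label{thm:main}
Consider any of the following cases:
\begin{enumerate}
\item[(a)] $W$ is continuous, $\hat s_c\le1$, and the continuous policy is used;
\item[(b)] $\hat s<1$, and the general policy is used;
\item[(c)] $\hat s=1$, the system is sustainable, and the general policy is used.
\end{enumerate}
Then the policy is well defined, its trace is feasible, and
\[
\lim_{n\to\infty}\POL(n)=\lim_{n\to\infty}\OPT(n)=P(\hat s).
\]
In particular, $\POL(n)-\OPT(n)\to0$. Moreover, $\hat s_c=\hat s$ in case~(a), and every sustainable system has $\hat s\le1$.
\end{thm}

Case~(a) is Theorem~1 of~\cite{AYH}, and cases~(b) and~(c) together are its Theorem~3. Sustainability in~(c) is required there as well, since without it no feasible trace exists for large $n$.

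\section{Power Optimization: a Unified Analysis}
\label{sec:proof}

We first compute $R$. From this we see that each policy is feasible and that its speeds tend to $\hat s$. These two properties are all that optimality requires.

\subsection{Reachability}

Let $x_1:=w_1$ and $x_{k+1}:=W(x_k)$. These are the workloads, and also the delays, of the trace run at full speed. By our convention, if some $x_k$ exceeds $T$, then all later terms are infinite. We read $[x,T]$ as empty when $x>T$.

\begin{lemma}[The full-speed trace determines $R$]
\label{lem:reach}
We have $R=\bigcup_{k}[x_k,T]\subseteq[b,T]$. Every feasible trace satisfies $t_k\ge x_k$ for all $k$, so its delays lie in $R$.
\end{lemma}
\begin{proof}
Every trap contains all the $x_k$, and hence contains $H:=\bigcup_k[x_k,\infty]\subseteq[b,\infty]$. The half-line $H$ is itself a trap, since $t\ge x_k$ implies $W(t)\ge x_{k+1}$. Thus $R=H\cap(0,T]$. The same implication gives $t_k\ge x_k$ by induction, as $t_1\ge w_1$ and $t_{k+1}\ge W(t_k)$.
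\end{proof}

\subsection{Feasibility}

\begin{lemma}[Feasibility and limiting speed]
\label{lem:feas}
In each case of Theorem~\ref{thm:main}, the policy is well defined, its trace is feasible, and $s_i\to\hat s$. In case~(a), $\hat s_c=\hat s$.
\end{lemma}
\begin{proof}
In case~(c), sustainability and Lemma~\ref{lem:reach} give $x_k\le T$ for all $k$, as required. In the other cases, it suffices to check that the sequence being followed satisfies
\begin{equation}\label{e:follow}
\tau_j\in R,\qquad W(\tau_j)\le\tau_{j+1},\qquad W(\tau_j)/\tau_{j+1}\to\hat s.
\end{equation}
Indeed, Lemma~\ref{lem:reach} then gives a first index $\eta$ with $x_\eta\le\tau_0$, and the earlier terms are at most $T$ because $x_\eta$ is finite. The delays $x_1,\ldots,x_{\eta-1},\tau_0,\tau_1,\ldots$ of the policy therefore satisfy $w_i\le t_i\le T$, and the speeds after iteration $\eta$ are $W(\tau_j)/\tau_{j+1}$.

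\emph{Case (a).} The half-line $[t_{\min},\infty]$ is a trap, so $R\subseteq[t_{\min},T]$. Both $\hat s_c=\hat s$ and~\eqref{e:follow} thus follow once we show $\tau\in R$. Let $a:=\inf_kx_k\in[b,w_1]$. Since $W(x_k)\ge a$ for all $k$, continuity gives $W(a)\ge a$, so $a\le t_{\min}$. If $\tau>t_{\min}$, then $\tau$ exceeds some $x_k$ and lies in $R$. If $\tau=t_{\min}$, then $\hat s_c=W(t_{\min})/t_{\min}\ge1$; hence $W(w_1)\ge w_1$ and $\tau=t_{\min}=w_1\in R$.

\emph{Case (b).} A target delay sequence exists: take a sequence in $R$ along which $W(t)/t\to\hat s$, pass to a convergent subsequence, and drop finitely many terms. Any target delay sequence has $\tau_j\ge b$ and $\tau_j/\tau_{j+1}\to1$, which gives the limit in~\eqref{e:follow}. Finally, since $\hat s+\eps=1-2\eps$, the bounds~\eqref{e:target} yield
\[
W(\tau_j)<(1-2\eps)\tau_j\le\tau_j-2\eps b<\tau_{j+1}.\qedhere
\]
\end{proof}

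\subsection{Asymptotic Power Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:feas}, the policy has delays in $[b,T]$ and $P(s_i)\to P(\hat s)$. Hence
\begin{equation}\label{e:pol}
|\POL(n)-P(\hat s)|\le\frac{T}{nb}\sum_{i=1}^n|P(s_i)-P(\hat s)|\longrightarrow0.
\end{equation}

Now take any feasible trace of length $n\ge T/b$, and let $D:=\sum_{i=1}^nt_i\ge nb$. Its delays lie in $R$ by Lemma~\ref{lem:reach}, so $w_{i+1}=W(t_i)\ge\hat s\,t_i$. Its average speed therefore satisfies
\begin{equation}\label{e:speed}
1\ \ge\ \sum_{i=1}^n\frac{t_i}{D}\,s_i\ =\ \frac1D\sum_{i=1}^nw_i\ \ge\ \hat s\,\frac{D-t_n}{D}\ \ge\ \hat s\Bigl(1-\frac{T}{nb}\Bigr).
\end{equation}
This holds in every system, so letting $n\to\infty$ shows that sustainability implies $\hat s\le1$. By Jensen's inequality, the average power of the trace is at least the value of $P$ at its average speed. As $P$ is nondecreasing and the policy is feasible,
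\begin{equation}\label{e:squeeze}
P\Bigl(\hat s\Bigl(1-\frac{T}{nb}\Bigr)\Bigr)\ \le\ \OPT(n)\ \le\ \POL(n).
\end{equation}
Both ends tend to $P(\hat s)$, by the continuity of $P$ and by~\eqref{e:pol}.
\end{proof}

\section{Replacing Target Delays with a Speed Schedule}
\label{sec:open}

The general policy computes each speed from two consecutive target delays. When $\hat s<1$, this control is unnecessary: after a start at full speed, any speeds above $\hat s$ are safe.

\begin{thm}[A fixed speed schedule]
\label{thm:open}
Suppose that $\hat s<1$. There is an integer $K$ such that every trace with $s_1=\cdots=s_K=1$ and $s_i\in(\hat s,1]$ for $i>K$ is feasible. Moreover, the policy
\[
s_i:=\min\{1,\ \hat s+2^{K-i}\}
\]
satisfies $\POL(n)-\OPT(n)=O(1/n)$. Both $K$ and the implied constant depend on the system.
\end{thm}
\begin{proof}
Take a target delay sequence, so that $\tau_j\to\hat\tau\in[b,T]$ and $W(\tau_j)\to\hat s\hat\tau<\hat\tau$. Choose $j$ with $W(\tau_j)<\hat\tau$. By Lemma~\ref{lem:reach}, there is $K\ge2$ with $x_{K-1}\le\tau_j$. Then $x_K<\hat\tau$, so the first $K$ iterations are feasible and $t_K<\hat\tau$.

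Every $t<\hat\tau$ is below $\tau_j$ for all large $j$, and so $W(t)\le\hat s\hat\tau$. Thus $t_i<\hat\tau$ and $s_{i+1}>\hat s$ imply $t_{i+1}=W(t_i)/s_{i+1}<\hat\tau$. Feasibility follows by induction.

The convex function $P$ is Lipschitz near the interior point $\hat s$. For the stated policy, the sum in~\eqref{e:pol} is therefore bounded independently of $n$, and the left side of~\eqref{e:squeeze} is $P(\hat s)-O(1/n)$.
\end{proof}

The inequality $s_i>\hat s$ has to be strict. Let $T=2$ and $w_1=b=1$, with $W(t)=1$ for $t<2$ and $W(2)=3$. Then $R=[1,2]$ and $\hat s=\frac12$. An iteration run at speed $\frac12$ has delay at least $2$, after which the real-time constraint cannot be met.

\section{Conclusion and Future Work}

The theorem of An, Yang, and Ha rests on two facts. The full-speed trace determines which delays can be reached, and every reachable delay $t$ passes at least $\hat s\,t$ units of work to the next iteration. The first fact lets a policy approach speed $\hat s$, and the second prevents any trace from averaging less in the long run. Our argument treats $W$ as known and deterministic. It would be interesting to see whether it extends to the stochastic workloads that~\cite{AYH} proposes for further study.

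\end{document}
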